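\documentclass[11pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\K{{\mathcal K}}
\def\M{{\mathcal M}}
\def\HH{{\mathcal H}}
\def\Om{\Omega}
\def\Int{{\rm Int}}
\def\Id{{\rm Id}}
\def\oB{\overline{B}}
\def\tK{\widetilde{K}}

\title{Regularity and creases in Riemannian shape optimization\\ under convexity constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lamboley and Prunier proved, by cutting with hyperplanes, that quasi-minimizers of the perimeter among convex bodies of $\R^N$ are $C^{1,1}$. We ask what remains of this in a Riemannian manifold, where there are usually no hyperplanes. We prove that in every complete manifold the singular set of a quasi-minimizer obeys a maximum principle: no strictly convex function has a local maximum on it. Hence $C^{1,1}$-regularity holds whenever a strictly convex function exists, for instance in Cartan--Hadamard manifolds, where we also treat a volume constraint and spectral terms. In an arbitrary three-manifold we show that the points without a tangent plane form at most countably many closed geodesics, and a hyperbolic example shows that such creases occur. The proof uses minimality only in small balls, and replaces cutting by a rounding with balls of variable radius.
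\end{abstract}

\section{Introduction}

This paper deals with the regularity of optimal convex shapes in a complete connected smooth Riemannian manifold $(M,g)$ of dimension $N\geq2$. A set is \emph{convex} if it contains every minimizing geodesic between two of its points, and $\K(M)$ is the class of \emph{convex bodies}, that is, of compact convex sets with nonempty interior. We write $|K|$ for the volume and $P(K)=\HH^{N-1}(\partial K)$ for the perimeter. Given $D\subset M$, we consider
\begin{equation}\label{eq:pb}
\min\big\{P(K)+R(K),\ K\in\K(M),\ K\subset D\big\}.
\end{equation}
The term $R$ is assumed to be locally Lipschitz with respect to volume: for all convex bodies $D'\subset D''$ there is $C$ such that
\begin{equation}\label{eq:hypR}
|R(K_2)-R(K_1)|\leq C|K_2\setminus K_1|\quad\text{for all convex bodies } D'\subset K_1\subset K_2\subset D''.
\end{equation}

For $M=\R^N$, Lamboley and Prunier \cite{LP} showed that the solutions are $C^{1,1}$. Their competitors are obtained by slicing off a cap with a hyperplane. In dimension $N\geq3$, however, a generic metric has no totally geodesic hypersurface, even locally \cite[Corollary 1.4]{LyP}. It is natural to ask whether optimal convex shapes are still regular when there is nothing to cut them with.

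We find that the lack of hyperplanes does no harm, but that there is an obstruction of a global nature. Call a $C^2$ function \emph{strictly convex} if its Hessian is positive definite, and call $x\in\partial K$ a \emph{crease point} if the tangent cone of $K$ at $x$ is not a half-space. Our results have the following consequence.

\begin{theorem}\label{th:intro}
Let $R$ satisfy \eqref{eq:hypR} and let $K$ solve \eqref{eq:pb}.
\begin{itemize}
\item[(i)] If some neighborhood of $\partial K$ carries a strictly convex function, then $K$ is $C^{1,1}$.
\item[(ii)] If $N=3$, with no further assumption, the crease points of $K$ form at most countably many disjoint simple closed geodesics of $M$. There is an example, in a hyperbolic three-manifold, where such a geodesic is present.
\end{itemize}
Suppose now that $M$ is a Cartan--Hadamard manifold (simply connected, with nonpositive sectional curvature), so that (i) always applies.
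\begin{itemize}
\item[(iii)] If $D\in\K(M)$ and $0<V_0<|D|$, the solutions of \eqref{eq:pb} under the additional constraint $|K|=V_0$ are $C^{1,1}$ as well. Moreover \eqref{eq:hypR} holds for
\[R(K)=F\big(|K|,\tau(K),\lambda_1(K),\ldots,\lambda_n(K)\big),\]
where $F:(0,\infty)^{n+2}\to\R$ is locally Lipschitz, $\tau$ is the torsional rigidity and the $\lambda_i$ are the Dirichlet eigenvalues.
\end{itemize}
\end{theorem}

Item (i) also covers convex bodies in small balls of any manifold, in an open hemisphere, and in complete noncompact manifolds of positive sectional curvature \cite{GW}.

\paragraph{Motivations:}
In curved spaces the convexity constraint matters already for the isoperimetric problem. Isoperimetric regions of nonpositively curved manifolds need not even be connected \cite{Ha}, so (iii) has content for $R=0$.

A second motivation comes from hyperbolic geometry. The convex core of a quasi-Fuchsian three-manifold cannot be made smaller, and yet its boundary is bent along geodesics (Thurston, see \cite{EM}). This suggests that the theorem of \cite{LP} cannot hold in every manifold, and it guided both (ii) and our example.

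\paragraph{State of the art:}
In the Euclidean setting, $C^1$-regularity under convexity constraint was obtained in \cite{CLR} for functions and in \cite{Bu} for shapes. The optimal $C^{1,1}$-regularity was proved for functions in an unpublished work of Caffarelli, Carlier and Lions (see \cite{LP}), for planar shapes in \cite{LNP}, and for shapes in all dimensions in \cite{LP}. It was applied to stability questions in \cite{Pr}. The cutting method has since been extended to $b$-convex functions in \cite{MRZ,WZ}, where $b$-affine functions play the part of hyperplanes.

On the Riemannian side, the basic structure of convex sets is described in \cite{CG,Wa}. Borb\'ely \cite{Bo} proved a $C^1$-regularity result for convex hulls in negative curvature, and Lytchak and Petrunin \cite{LyP} showed how different convex sets of a generic manifold are from Euclidean ones. We know of no earlier regularity theory for \eqref{eq:pb} in variable curvature.

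\paragraph{Strategy of proof and plan of the paper:}
\begin{enumerate}
\item In Section \ref{sect:reg} we localize the notion of quasi-minimizer of \cite{LP} and prove the maximum principle for the singular set (Theorem \ref{th:main}). The competitors come from the union of the balls $\oB(y,\rho(y))$ contained in $K$. For a constant radius in $\R^N$ this rounding is classical; see \cite{SZ} for its role in planar isoperimetric problems and \cite{ACH} for its link with $C^{1,1}$-regularity. We show that it preserves convexity for any metric if $\rho$ is convex enough, and that it can be localized by letting $\rho$ vanish.
\item In Section \ref{sect:crease} we let the radius tend to zero. This gives a maximum principle for the sharpness of the tangent cone, from which we obtain the structure of creases (Theorem \ref{th:crease}).
\item Section \ref{sect:vol} treats the volume constraint, and Section \ref{sect:ex} contains the spectral functionals and the singular example. A lemma on midpoints of balls is proved in the Appendix.
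\end{enumerate}

\section{Regularity in Riemannian shape optimization}

We write $d_z$ and $d_Q$ for the distances to a point $z$ and to a set $Q$. A closed ball of radius $0$ is a point.

We use the following classical facts (see \cite[\S1]{CG} and \cite{Wa}). A convex body $K$ is the closure of its interior and has Lipschitz boundary. For $x\in\partial K$, the vectors $v$ with $\exp_x(tv)\in\Int(K)$ for all small $t>0$ form an open convex cone. Its closure is the tangent cone $T_xK$. This cone lies in a half-space, and $K\subset\exp_x(T_xK)$ near $x$. Limits of outer normals are outer normals.

\subsection{Regularity for local quasi-minimizers}\label{sect:reg}

\begin{definition}\label{def:qm}
We call $K\in\K(M)$ a local quasi-minimizer if for every $x_0\in\partial K$ there are a neighborhood $V$ of $x_0$ and $\Lambda\geq0$ such that
\begin{equation}\label{eq:qm}
P(K)\leq P(\tK)+\Lambda|K\setminus\tK|
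\end{equation}
for every convex body $\tK\subset K$ with $K\setminus\tK\subset V$.
\end{definition}

\begin{remark}
In \cite{LP}, inequality \eqref{eq:qm} is required whenever $|K\setminus\tK|$ is small, which is a stronger assumption. The reason given in \cite[Remark 2.2]{LP} is that near a given point there may be no local competitor at all. We will see that local competitors always exist near \emph{some} singular point, and this is enough. Thus the results below also strengthen \cite[Theorem 2.3]{LP} in $\R^N$.
\end{remark}

The \emph{singular set} $\Sigma$ of $K$ is the compact set of boundary points having no neighborhood in which $\partial K$ is a $C^{1,1}$ hypersurface.

\begin{theorem}\label{th:main}
Let $K$ be a local quasi-minimizer, $x_0\in\Sigma$, and let $f$ be strictly convex near $x_0$. Then $f_{|\Sigma}$ does not have a local maximum at $x_0$.
\end{theorem}

In the terminology of White \cite{Wh}, $\Sigma$ is a $(1,0)$ subset of $M$.

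\begin{corollary}\label{cor:main}
Let $K\in\K(M)$, and assume that a neighborhood of $\partial K$ carries a strictly convex function. The following are equivalent: (a) $K$ is a local quasi-minimizer; (b) $K$ is $C^{1,1}$; (c) for some $\Lambda$, \eqref{eq:qm} holds for all convex bodies $\tK\subset K$.
\end{corollary}

\begin{proof}
If $\Sigma\neq\emptyset$, the function has a maximum on $\Sigma$, so (a) implies (b). Under (b), extend the outer normal to a Lipschitz field $X$ with $|X|\leq1$. Integrating ${\rm div}X$ over $K\setminus\tK$ gives (c). Clearly (c) implies (a).
\end{proof}

\noindent{\bf Ideas of the proof of Theorem \ref{th:main}:} In $\R^N$, the union of the balls of radius $r$ contained in $K$ is convex, and the new part of its boundary has a principal curvature equal to $1/r$. Passing to this union therefore saves much more perimeter than it removes volume. In a manifold, the midpoints between two balls fill a ball only up to an error, and we pay for this error with the convexity of the radius as a function of the center. We build the radius from $f$, so that it is positive at $x_0$ and vanishes on the part of $\Sigma$ away from $x_0$.

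\medskip
\noindent{\bf Local setting:} Fix $x_0\in\partial K$ and write $B_t=B(x_0,t)$. Choose a small convex ball $U=B_{\delta_0}$, on which the injectivity radius exceeds $3\delta_0$ and
\begin{equation}\label{eq:hess}
g\leq\nabla^2d_z^2\leq3g\quad\text{for all }z\in U.
\end{equation}
The constants $C,C_i,k_i$ depend only on the metric near $\overline U$, and $\delta>0$ is any sufficiently small number. We denote by $m(x,y)$ the midpoint of $x,y\in U$.

We shall use the following \emph{supporting functions}. Let $Q\subset\oB_\delta$ be nonempty, compact and convex, and let $q\in B_{3\delta}\setminus Q$. Let $p\in Q$ be nearest to $q$, and let $\nu$ be the unit vector at $p$ pointing to $q$. By the first variation formula, $\exp_p^{-1}(Q)\subset\{\langle\cdot,\nu\rangle\leq0\}$. Let $b$ be the signed distance to the piece of hypersurface $\exp_p(\nu^\perp)$ around $p$, positive at $q$. Such functions are smooth on $B_{3\delta}$ with a uniform $C^3$ bound, and $\nabla^2b(p)=0$. Hence
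\begin{equation}\label{eq:supp}
|\nabla b|=1,\qquad b\leq d_Q\leq d_p\ \text{ with equalities at }q,\qquad \nabla^2b(q)\geq-C_0\,d_Q(q)\,g .
\end{equation}
Set $k_1=C_0+2$ and $\eta=\exp(-k_1d_{x_0}^2)$. For small $\delta$ we have $\nabla^2\eta\leq-(C_0+1)\eta g$ on $\oB_\delta$. Thus, if $q\in\oB_\delta$,
\begin{equation}\label{eq:eta}
\nabla^2(b-c\eta)(q)>0\qquad\text{for } c=d_Q(q)/\eta(q).
\end{equation}

\noindent{\bf Construction of the rounded set:} The following lemma is proved in the Appendix.

\begin{lemma}[Midpoints of two balls]\label{lem:balls}
There are $\delta_1>0$ and $C_1\geq1$ with the following property. Let $y_\pm\in\oB_{\delta_1}$, $s=d(y_+,y_-)$, $y_0=m(y_+,y_-)$, and let $r_\pm\in[0,\delta_1]$ satisfy $|r_+-r_-|\leq s$. Set
\[\bar r=\frac{r_++r_-}2,\qquad e=\bar rs^2+|r_+-r_-|s,\qquad \M=\big\{m(x_+,x_-),\ x_\pm\in\oB(y_\pm,r_\pm)\big\}.\]
Then each point of $\M$ lies in a ball $\oB(y,r_*)\subset\M$ with $r_*\geq\bar r-C_1e$ and $d(y,y_0)\leq C_1e$.
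\end{lemma}

Put $C_2=4C_1$ and $k_0=16C_2+64C_2^2$. An \emph{admissible radius} is a function
\begin{equation}\label{eq:rho}
\rho=r\,(e^\varphi-\beta)_+^2,\qquad \beta\in\{0,1\},\quad \varphi\in C^2(\overline U),\quad\nabla^2\varphi\geq k_0g\ \text{ on }\oB_\delta,
\end{equation}
with $r>0$ so small that $\rho\leq\delta$ and $|\nabla\rho|\leq1/2$ on $U$. Note that $\rho$ is $C^1$. We define the compact sets
\[L=K\cap\oB_\delta,\qquad A=\{y\in L,\ \oB(y,\rho(y))\subset L\},\qquad L^\rho=\bigcup_{y\in A}\oB(y,\rho(y)).\]

\begin{lemma}\label{lem:convex}
The set $L^\rho$ contains every ball $\oB(y,r_*)\subset L$ with $r_*\geq\rho(y)$, and it is convex.
\end{lemma}

\begin{proof}
Let $x\in\oB(y,r_*)$. Move the center towards $x$ at unit speed while decreasing the radius at unit speed. These balls lie in $L$ and contain $x$. Either the radius becomes equal to the value of $\rho$ at the center, or we reach $x$ and $x\in A$. In both cases $x\in L^\rho$.

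For the convexity, let $y_\pm\in A$ and define $s,y_0$ as in Lemma \ref{lem:balls}. For a function $\psi\geq0$ write $\psi_\pm=\psi(y_\pm)$, $\psi_0=\psi(y_0)$, $\bar\psi=(\psi_++\psi_-)/2$ and $e(\psi)=\bar\psi s^2+|\psi_+-\psi_-|s$. We claim that
\begin{equation}\label{eq:gain}
\bar\rho-\rho_0\geq2C_1e(\rho).
\end{equation}
We may assume $C_2(s^2+2s)\leq1/2$, since $s\leq2\delta$. Let $\chi=e^\varphi$, $\sigma=|\chi_+-\chi_-|/(2\bar\chi)$ and $t=C_2(s^2+2\sigma s)\leq1/2$. The choice of $k_0$ gives $\sigma^2/2+k_0s^2/8\geq2t$, so
\[\chi_0\leq\sqrt{\chi_+\chi_-}\;e^{-k_0s^2/8}\leq\bar\chi\, e^{-\sigma^2/2-k_0s^2/8}\leq\bar\chi\, e^{-2t}\leq\bar\chi(1-t).\]
This means $\bar\chi-\chi_0\geq C_2e(\chi)$.

The same inequality holds for $\psi=(\chi-\beta)_+$. Indeed, if $\psi_0>0$ then $\bar\psi-\psi_0\geq\bar\chi-\chi_0$ and $e(\psi)\leq e(\chi)$, while if $\psi_0=0$ then $C_2e(\psi)\leq C_2(s^2+2s)\bar\psi\leq\bar\psi$. Finally $\bar\psi^2\leq\overline{\psi^2}\leq2\bar\psi^2$ gives
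\[\overline{\psi^2}-\psi_0^2\geq\bar\psi(\bar\psi-\psi_0)\geq C_2\bar\psi\, e(\psi)\geq\tfrac12C_2\,e(\psi^2),\]
which is \eqref{eq:gain}.

Now let $x_\pm\in\oB(y_\pm,\rho_\pm)$, and apply Lemma \ref{lem:balls} with $r_\pm=\rho_\pm$. As $L$ is convex, $\M\subset L$. So $m(x_+,x_-)$ lies in a ball $\oB(y,r_*)\subset L$ with
\[r_*\geq\bar\rho-C_1e(\rho)\geq\rho_0+C_1e(\rho)\geq\rho_0+d(y,y_0)\geq\rho(y).\]
Hence $m(x_+,x_-)\in L^\rho$. Being closed and stable under midpoints, $L^\rho$ is convex.
\end{proof}

\noindent{\bf Curvature of the rounded part:} Set
\[u=d_{L^\rho},\qquad\eps=\max_L\rho+\max_Lu.\]
For fixed $\varphi$ and $\beta$, any compact subset of $\Int(L)$ lies in $L^\rho$ when $r$ is small. Therefore $\eps\to0$ as $r\to0$, and we always take $r$ so small that $L^\rho$ has interior points.

\begin{lemma}\label{lem:curv}
On $B_{2\delta}\setminus L^\rho$ the function $u$ is locally $C^{1,1}$, with $|\nabla u|=1$ and $\nabla^2u\geq-C_0ug$ a.e. At almost every point of $L\setminus L^\rho$, the largest eigenvalue of $\nabla^2u$ is at least $1/(2\eps)$.
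\end{lemma}

\begin{proof}
By \eqref{eq:supp} with $Q=L^\rho$, the function $u$ is locally semiconvex and semiconcave outside $L^\rho$. This gives the first assertion.

For $x\in B_{2\delta}\setminus L^\rho$ we have $u(x)=\min_{y\in A}(d(x,y)-\rho(y))$. If $y$ is a minimizer, then $d_y-\rho(y)$ touches $u$ from above at $x$, so $\nabla u(x)=\nabla d_y(x)$. Thus $y=\exp_x(-t\nabla u(x))$, where $t=d(x,y)$ solves
\[t-\rho\big(\exp_x(-t\nabla u(x))\big)=u(x).\]
The left-hand side increases in $t$ with slope at least $1/2$. So the minimizer $Y(x)\in A$ is unique and locally Lipschitz in $x$.

Fix $x\in L\setminus L^\rho$ where $Y$ and $\nabla u$ are differentiable. Let $y=Y(x)$ and $t=d(x,y)\leq\eps$, and let $n$ be the unit vector at $y$ pointing to $x$. We exhibit two independent vectors orthogonal to the image of $DY(x)$. The first is $n+\nabla\rho(y)$, because $d_x-\rho$ attains its minimum over $A$ at $y$.

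To find the second, note that $d_x-\rho$ is smaller at $y_j=\exp_y(n/j)$ than at $y$, for large $j$. So $y_j\notin A$, and there is $q_j\in\oB(y_j,\rho(y_j))\setminus L$. Let $b_j$ be the supporting function associated with $L$ and $q_j$. Since $|\nabla b_j|=1$ and $b_j\leq0$ on $L$,
\[b_j+\rho\leq0\ \text{ on }A,\qquad (b_j+\rho)(y_j)\geq b_j(q_j)>0 .\]
A subsequence converges locally in $C^2$ to a function $b$ with $|\nabla b|=1$ and $b\leq0$ on $L$. We have $b+\rho\leq0$ on $A$ with equality at $y$. Hence, with $n'=\nabla b(y)$, the vector $n'+\nabla\rho(y)$ is orthogonal to the image of $DY(x)$. The mean value theorem between $y$ and $y_j$ also gives $\langle n'+\nabla\rho(y),n\rangle\geq0$.

Suppose that $n'+\nabla\rho(y)=\mu(n+\nabla\rho(y))$. The last inequality and $|\nabla\rho|\leq1/2$ force $\mu>0$. A ray issued from $-\nabla\rho(y)$ meets the unit sphere only once, so $n'=n$. The gradient lines of $b$ are geodesics, hence $b(x)=b(y)+t=u(x)>0$. This contradicts $x\in L$.

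The kernel of $DY(x)$ thus has dimension at least $2$, and it contains a unit vector $\xi\perp\nabla u(x)$. Differentiating $\nabla u(x')=\nabla d_{Y(x')}(x')$ in the direction $\xi$ and using \eqref{eq:hess}, we get
\[\nabla^2u(\xi,\xi)=\nabla^2d_y(\xi,\xi)\geq\frac1{2t}\geq\frac1{2\eps}.\qedhere\]
\end{proof}

\noindent{\bf Use of minimality:} Quasi-minimality enters only through the next statement.

\begin{prop}\label{prop:max}
Let $K$ be a local quasi-minimizer, let $\delta$ be small, and fix $\varphi,\beta$ as in \eqref{eq:rho}. For all small $r$ and every open set $\Om\Subset B_\delta$,
\[\sup_{K\cap\Om}\frac u\eta\leq\sup_{K\cap\partial\Om}\frac u\eta\qquad(\text{with }\sup\emptyset=0).\]
\end{prop}

\begin{proof}
We may assume $B_\delta\subset V$. If the inequality fails, take $c$ strictly between its two sides and set
\[w=u-c\eta,\qquad G=\{x\in K\cap\Om,\ w(x)>0\},\qquad\tK=K\setminus G.\]
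Then $|G|>0$ and $\overline G\subset\Om$. The set $\tK$ is compact and contains $L^\rho$.

\emph{The set $\tK$ is convex.} Otherwise there is a geodesic arc in $G$ at whose endpoints $w=0$. Along it, $u/\eta$ attains its maximum $c'>c$ at an interior point $q$. Let $b$ be the supporting function of $L^\rho$ at $q$. Then $b-c'\eta$ has a maximum at $q$ along the arc, contrary to \eqref{eq:eta}.

\emph{The perimeter decreases.} We have $c\leq\eps/\min_L\eta$. So for small $r$ the field $X=\nabla w/|\nabla w|$ is well defined and Lipschitz near $\overline G$, with $|\nabla w|\leq2$ and $|X-\nabla u|^2\leq1/2$. Let $\kappa$ be the largest eigenvalue of $\nabla^2u$. Since $\nabla u$ is in the kernel of $\nabla^2u$, we have $\nabla^2u(X,X)\leq\kappa/2$. By concavity of $\eta$ and Lemma \ref{lem:curv}, a.e. in $G$,
\[|\nabla w|\,{\rm div}X={\rm tr}_{X^\perp}\nabla^2w\geq\Delta u-\nabla^2u(X,X)\geq\frac\kappa2-NC_0\eps\geq\frac1{4\eps}-NC_0\eps .\]
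Thus ${\rm div}X\geq1/(10\eps)$ for small $r$. Let $\zeta_j=\min(1,jw)$ on $G$ and $\zeta_j=0$ on $\tK$. The divergence theorem for $\zeta_jX$ on $K$ gives
\[\int_G\zeta_j\,{\rm div}X+\int_K|\nabla\zeta_j|\leq\HH^{N-1}(\partial K\cap G).\]
As $j\to\infty$, $\zeta_j$ tends to the indicator function of $G$. By lower semicontinuity, the lower limit of the second integral is at least $\HH^{N-1}(\partial\tK\cap\Int(K))$. Therefore
\[P(K)-P(\tK)=\HH^{N-1}(\partial K\cap G)-\HH^{N-1}(\partial\tK\cap\Int(K))\geq\frac{|K\setminus\tK|}{10\eps}.\]
This contradicts \eqref{eq:qm} as soon as $10\eps\Lambda<1$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:main}:} Suppose that $f_{|\Sigma}$ has a local maximum at $x_0$. Fix $a>0$ such that $f_1=f-f(x_0)-ad_{x_0}^2$ is still strictly convex near $x_0$. Then take $\delta$ small, so that $f_1$ is strictly convex on $\oB_\delta$ and negative on $\Sigma\cap\partial B_{\delta/2}$. Multiplying $f_1$ by a large constant, adding a small one, and extending the result to $\overline U$, we obtain $\varphi$ as in \eqref{eq:rho} with
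\[\varphi(x_0)>0,\qquad\varphi<0\ \text{ on }\Sigma\cap\partial B_{\delta/2}.\]
Let $\rho=r(e^\varphi-1)_+^2$. We claim that $K\cap\partial B_{\delta/2}\subset L^\rho$ for small $r$. The points where $\varphi\leq0$ belong to $A$. The others lie in the compact set $K\cap\partial B_{\delta/2}\cap\{\varphi\geq0\}$, which does not meet $\Sigma$. So there is $r_*\in(0,\delta/4)$ such that each of them lies in a closed ball of radius $r_*$ contained in $K$, hence in $L$. Lemma \ref{lem:convex} proves the claim once $\max\rho\leq r_*$.

By Proposition \ref{prop:max}, $u=0$ on $K\cap B_{\delta/2}$. Each $x\in K\cap B_{\delta/2}$ therefore lies in a ball $\oB(y,\rho(y))\subset K$, and $\rho(y)\geq\frac23\rho(x)$ because $|\nabla\rho|\leq1/2$. As $\rho(x_0)>0$, the body $K$ satisfies a uniform interior ball condition near $x_0$. The supporting hypersurfaces $\exp_p(\nu^\perp)$ provide a uniform exterior ball condition. Hence $\partial K$ is $C^{1,1}$ near $x_0$, which contradicts $x_0\in\Sigma$. \qed

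\subsection{Creases in dimension three}\label{sect:crease}

\begin{theorem}\label{th:crease}
Let $N=3$ and let $K$ be a local quasi-minimizer. The crease points of $K$ form at most countably many disjoint simple closed geodesics of $M$. Along each of them the tangent cone is a wedge of constant angle. In particular, if $\partial K$ contains no closed geodesic of $M$, then $K$ is $C^1$.
\end{theorem}

We measure the sharpness of $K$ at $x\in\partial K$ by
\[\Theta(x)=\min\big\{|v|,\ \oB(v,1)\subset T_xK\big\}-1,\]
and set $\Theta=0$ in $\Int(K)$. Thus $\Theta\geq0$, and $\Theta>0$ exactly at crease points. The next lemma holds in every dimension, in the local setting of Section \ref{sect:reg}. Put $k_2=2k_0+3k_1$.

\begin{lemma}\label{lem:theta}
The function $\Theta$ is upper semicontinuous. Let $K$ be a local quasi-minimizer, let $\delta$ be small, and let $h$ be $C^2$ near $\oB_\delta$ with $\nabla^2h\geq k_2g$ on $\oB_\delta$. If $\Om\Subset B_\delta$ is open and $x\in\Om$ is a crease point, there is $x'\in K\cap\partial\Om$ with
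\[\Theta(x')e^{h(x')}\geq\Theta(x)e^{h(x)}.\]
\end{lemma}

\begin{proof}
After extending $h$, the radius $\rho_r=r\eta e^h$ is admissible, with $\beta=0$ and $2\varphi=h-k_1d_{x_0}^2$. Let $u_r=d_{L^{\rho_r}}$. We claim that if $z_r\in K$ tends to $z\in K\cap B_\delta$ as $r\to0$, then
\begin{equation}\label{eq:blow}
\limsup\frac{u_r(z_r)}{\rho_r(z)}\leq\Theta(z)\leq\liminf\frac{u_r(z)}{\rho_r(z)}.
\end{equation}
This is clear for $z\in\Int(K)$, so let $z\in\partial K$. We identify the tangent spaces near $z$ by means of an orthonormal frame.

Take $v$ and $a>1$ with $\oB(v,a)\subset\Int(T_zK)$. Here $|v|$ can be arbitrarily close to $\Theta(z)+1$. For some $t>0$ we have $\exp_z(t\oB(v,a))\subset\Int(K)$. By continuity and convexity, $\exp_{z'}(t'\oB(v,a))\subset K$ for all $z'\in K$ near $z$ and all $t'\in(0,t]$. This proves upper semicontinuity. For $z'=z_r$ and $t'=\rho_r(z)$, with $r$ small, this set contains $\oB(y,\rho_r(y))$, where $y=\exp_{z_r}(\rho_r(z)v)$. The first inequality of \eqref{eq:blow} follows.

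For the second, choose balls $\oB(y_r,\rho_r(y_r))\subset L$ realizing the distance $u_r(z)=O(r)$. In normal coordinates at $z$, dilated by $1/\rho_r(z)$, they subconverge to unit balls contained in $T_zK$. This proves \eqref{eq:blow}.

Proposition \ref{prop:max} gives $x_r\in K\cap\partial\Om$ with $u_r(x)/\eta(x)\leq u_r(x_r)/\eta(x_r)$. Divide by $r$, let $x'$ be a limit point of $(x_r)$, and use \eqref{eq:blow}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:crease}:}

\noindent{\bf Tangent cones are wedges:} If $T_xK$ contains no line, there is a linear form $\ell$ with $\ell\leq-|\cdot|$ on $T_xK$. Then $\ell\circ\exp_x^{-1}+d_x^2$ is strictly convex near $x$ and has a local maximum on $K$ at $x\in\Sigma$, contrary to Theorem \ref{th:main}. So at a crease point $T_xK$ is a wedge. The unit outer normals at $x\in\partial K$ form an arc $I(x)$ of length $\theta(x)\in[0,\pi)$, and $\Theta=1/\cos(\theta/2)-1$.

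We shall use the following observation twice.
\begin{itemize}
\item[$(*)$] Suppose that boundary points $x_j\neq x_j'$ tend to $x$, that $I(x_j)\to J$ and $I(x'_j)\to J'$, and that $J\cap J'$ has positive length. Then, in a chart, the chords $[x_j,x_j']$ become parallel to the edge of $T_xK$.
\end{itemize}
Indeed, by convexity, a limit direction $\xi$ satisfies $\langle\xi,\nu\rangle\leq0$ for $\nu\in J$ and $\langle\xi,\nu\rangle\geq0$ for $\nu\in J'$. So it is orthogonal to the subarc $J\cap J'$ of $I(x)$.

\medskip
\noindent{\bf A crease point lies on an arc of crease points:} Let $\theta_0=\theta(x_0)>0$, and let $Z$ be the closed set $\{\theta\geq\frac23\theta_0\}$. Use normal coordinates at $x_0$ whose first axis is the edge. Two subarcs of $I(x_0)$ of length at least $\frac23\theta_0$ overlap. So by $(*)$ the chords of $Z\cap\oB_t$ become parallel to the first axis as $t\to0$. Hence, for small $t$, the points of $Z\cap\partial B_t$ are within $o(t)$ of the two poles, and there is at most one of them in each half-sphere $\{\pm x^1>0\}$.

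We show that there is exactly one. Fix a small $\sigma>0$ and let $h=\pm\sigma x^1/t+(k_2+1)d_{x_0}^2$. Since $|\nabla^2x^1|\leq Ct$ on $\oB_{2t}$, Lemma \ref{lem:theta} applies with $\delta=2t$ and $\Om=B_t$. It gives $p\in K\cap\partial B_t$ with
\[\log\Theta(p)\geq\log\Theta(x_0)\mp\sigma p^1/t-(k_2+1)t^2 .\]
For small $\sigma$ and $t$ this implies $p\in Z$, hence $|p^1|\geq t/2$. Upper semicontinuity of $\Theta$ then excludes $\pm p^1<0$ when $t$ is small. So $Z\cap\partial B_t=\{p_+(t),p_-(t)\}$, with one point in each half-sphere. As $\sigma$ is arbitrary, $\theta(p_\pm(t))\to\theta_0$.

The maps $p_\pm$ are continuous because $Z$ is closed. Thus, for small $t_0$, the set $\Gamma=Z\cap B_{t_0}$ is an open simple arc through $x_0$, and
\begin{equation}\label{eq:gap}
\theta\geq\tfrac56\theta_0\ \text{ on }\Gamma,\qquad\theta<\tfrac23\theta_0\ \text{ on }(\partial K\cap B_{t_0})\setminus\Gamma.
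\end{equation}

\noindent{\bf The arc is a geodesic:} We first show that no strictly convex function $f$ has a local maximum on $\Gamma$. Suppose it has one at $x_1$; we may assume that the maximum is strict. Take a small ball $B'\Subset B_{t_0}$ centered at $x_1$, and $h=kf$ with $k$ large. Then Lemma \ref{lem:theta} applies in $B'$. Since $\Theta$ is bounded above and away from zero on $\Gamma$, the compact set $W$ of maximum points of $\Theta e^h$ on $\Gamma\cap\overline{B'}$ lies in $B'$. Let $\Om\Subset B'$ be a thin neighborhood of $W$. On $\Gamma\cap\partial\Om$ the function $\Theta e^h$ is strictly smaller than on $W$. By \eqref{eq:gap} and the continuity of $h$, the same holds on the rest of $K\cap\partial\Om$. This contradicts Lemma \ref{lem:theta}.

Now let $\Gamma'\subset B_\delta$ be a compact subarc with $x_0$ in its interior, and let $Q$ be the geodesic segment joining its ends. If $\Gamma'\not\subset Q$, then $d_Q/\eta$ has a positive maximum $c$ on $\Gamma'$ at an interior point $q$. With the supporting function $b$ of $Q$ at $q$, the function $b-c\eta$ has a local maximum on $\Gamma$ at $q$. It is strictly convex near $q$ by \eqref{eq:eta}, which we have just excluded. So $\Gamma'=Q$.

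\medskip
\noindent{\bf Conclusion:} Every crease point is thus interior to a geodesic segment contained in $K$, which must be tangent to the edge. By \cite[Key lemma 2.1]{LyP}, the tangent cones of a closed convex set are parallel along any open geodesic segment contained in it. So $\theta$ is constant along our segment. At an endpoint, the limits of the normals form an arc of the same length, orthogonal to the segment. The endpoint is therefore a crease point whose edge is tangent to the segment, and the segment extends beyond it.

Hence each crease point lies on a unique complete geodesic contained in $\partial K$, along which $\theta$ is constant. These geodesics are disjoint, and each is either injective or simple and closed.

It remains to see that $\{\theta\geq\theta_0\}$ is a finite union of closed geodesics for each $\theta_0>0$. If not, this set contains a convergent sequence $x_j\to x$ whose points lie either on distinct geodesics, or on one injective geodesic at parameters that are pairwise at least $1$ apart. We may assume $I(x_j)\to J$, an arc of length at least $\theta_0$. The edges at $x_j$ then converge to the edge at $x$. Sliding each $x_j$ by $o(1)$ along its geodesic, we may assume that the $x_j$ are distinct points of the coordinate plane through $x$ orthogonal to the edge. This contradicts $(*)$ with $x_j'=x_{j+1}$. \qed

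\subsection{Regularity with volume constraint}\label{sect:vol}

\begin{theorem}\label{th:vol}
Let $M$ be a Cartan--Hadamard manifold, $D\in\K(M)$, $0<V_0<|D|$, and let $R$ satisfy \eqref{eq:hypR}. Any minimizer $K$ of $P+R$ among convex bodies of volume $V_0$ contained in $D$ is a local quasi-minimizer, hence is $C^{1,1}$.
\end{theorem}

We follow the penalization scheme of \cite[Section 2.2]{LP}, with parallel sets in place of Minkowski combinations. In a Cartan--Hadamard manifold the distance to a closed convex set is convex, and the projection onto such a set is $1$-Lipschitz \cite[II.2]{BH}. In particular $P$ is monotone on $\K(M)$.

\begin{proof}
Fix a closed ball $D'\subset\Int(K)$ and a small neighborhood $V$ of a boundary point, disjoint from $D'$. Let $\tK\subset K$ be a convex body with $K\setminus\tK\subset V$, and set $K_t=\{d_{\tK}\leq t\}$.

By the coarea formula and the relative isoperimetric inequality in $\Int(D)$, the function $t\mapsto|K_t\cap D|$ has derivative at least $c=c(D',D,V_0)>0$ until it reaches $V_0$. So $|K_t\cap D|=V_0$ for some $t\leq|K\setminus\tK|/c$, and $t\leq1$ if $V$ is small.

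For $s>0$ the hypersurfaces $\partial K_s$ are convex and $C^{1,1}$. By the Riccati equation, along almost every normal geodesic their area element $J$ satisfies
\[J''=\big(H^2-|{\rm II}|^2-{\rm Ric}(\nu,\nu)\big)J\geq0,\]
where ${\rm II}\geq0$ is the second fundamental form and $H$ is its trace. So $s\mapsto P(K_s)$ is convex. Its limit at $0$ is the outer Minkowski content of the Lipschitz set $\tK$, which equals $P(\tK)$. Hence
\[P(K_t\cap D)\leq P(K_t)\leq P(\tK)+t\,P(\{d_D\leq1\}).\]
Applying \eqref{eq:hypR} to $\tK\subset K$ and to $\tK\subset K_t\cap D$ gives $R(K_t\cap D)\leq R(K)+2C|K\setminus\tK|$. Comparing $K$ with $K_t\cap D$ now yields \eqref{eq:qm}. Corollary \ref{cor:main} applies since squared distances to points are strictly convex.
\end{proof}

\section{Examples and applications}\label{sect:ex}

\subsection{PDE and spectral examples}

Let $w_K\in H^1_0(\Int(K))$ solve $-\Delta w_K=1$, extended by zero, so that $\tau(K)=\int w_K$. The next result extends the Dirichlet part of \cite[Theorem 3.2]{LP}. The passage from $\tau$ to $\lambda_n$ is an idea of Bucur \cite{Bu}.

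\begin{prop}\label{prop:pde}
In a Cartan--Hadamard manifold, $\tau$ and each $\lambda_n$ satisfy \eqref{eq:hypR}.
\end{prop}

\begin{proof}
Let $D'\subset K'\subset K\subset D''$, $w=w_K$ and $w'=w_{K'}$. Constants depend on $D'$, $D''$ and $n$.

\noindent{\bf Torsion:} Each point of $\partial K$ is touched from outside by a unit ball $B(z,1)$. For large $k$ and $a$, the function $a(e^{-k}-e^{-kd_z})$ is an upper barrier for $w$ at that point. So $w\leq Cd_{\partial K}$, and interior estimates give $|\nabla w|\leq C$. The same holds for $w'$. Consequently $\Delta w'=-{\bf 1}_{K'}+\mu$, where $\mu$ is a measure on $\partial K'$ with $0\leq\mu\leq C\HH^{N-1}$. From $\int w'=\int\langle\nabla w,\nabla w'\rangle=\int_{K'}w-\int w\,d\mu$ we get
\[\tau(K)-\tau(K')=\int_{K\setminus K'}w+\int w\,d\mu .\]
For $p\in\partial K'$, the value $w(p)$ is at most the integral of $|\nabla w|$ along an outer normal ray from $p$. The coarea formula for the $1$-Lipschitz projection onto $K'$ then gives $\int_{\partial K'}w\leq\int_{K\setminus K'}|\nabla w|$. Thus $0\leq\tau(K)-\tau(K')\leq C|K\setminus K'|$.

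\noindent{\bf Eigenvalues:} Let $v$ belong to the span of the first $n$ eigenfunctions of $K$, with $\|v\|_2=1$. We have $\|v\|_\infty+\|\Delta v\|_\infty\leq C$ in $\Int(K)$, because $\lambda_n(K)\leq\lambda_n(D')$ and the Dirichlet heat kernel of $K$ is dominated by that of $D''$. Let $v'\in H_0^1(\Int(K'))$ solve $\Delta v'=\Delta v$. Then $\|\nabla v'\|_2^2\leq\|\nabla v\|_2^2\leq\lambda_n(K)$, and $|v-v'|\leq C(w-w')$ by the maximum principle. Hence
\[\|v'\|_2^2\geq1-2\int|v||v-v'|\geq1-C|K\setminus K'|.\]
The min-max principle gives $0\leq\lambda_n(K')-\lambda_n(K)\leq C|K\setminus K'|$ when $|K\setminus K'|$ is small. Otherwise this follows from $\lambda_n(K')\leq\lambda_n(D')$.
\end{proof}

\subsection{Optimality of the results}

By Corollary \ref{cor:main}, no regularity beyond $C^{1,1}$ holds for all quasi-minimizers. We now show that the strictly convex function cannot be dispensed with, even in constant curvature and for global minimizers.

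\begin{prop}\label{prop:ex}
There are a complete hyperbolic three-manifold $M$, a convex body $K\subset M$ creased along a closed geodesic, and $\Lambda>0$, such that $K$ minimizes $P-\Lambda|\cdot|$ among all convex bodies contained in $K$.
\end{prop}

\begin{proof}
Fix $o,p\in\mathbb H^2$ with $d(o,p)=3$. Let $M=\mathbb H^2\times\R/\Z$ with the metric $g_{\mathbb H^2}+\cosh^2(d_o)\,ds^2$. This is the quotient of $\mathbb H^3$ by a translation, whose axis projects to the closed geodesic $\gamma=\{o\}\times\R/\Z$. Let $Q$ and $Q'$ be the convex hulls of $\{o\}\cup\oB(p,2)$ and $\{o\}\cup\oB(p,1)$. Set $K=Q\times\R/\Z$ and $K'=Q'\times\R/\Z$.

In the Klein model centered at $o$, the lift of $K$ is the set of points $(x',x_3)$ with $|x_3|<1$ and $x'\in\sqrt{1-x_3^2}\,Q$. It is convex because $Q$ is convex and contains the origin. So $K$ is a convex body, and it is creased along $\gamma$.

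We must prove \eqref{eq:qm} for all convex bodies $\tK\subset K$. Up to increasing $\Lambda$, we may assume that $|K\setminus\tK|$ is less than half the volume of a ball of radius $1/8$. Then $\tK$ contains $\oB(p,1)\times\R/\Z$. Indeed, if it missed a point $x$ of this set, it would miss one of any two points of $B(x,1/8)\subset K$ that are symmetric about $x$.

The preimage of $\tK$ in $\mathbb H^3$ is therefore connected. It is also closed and locally convex, hence convex \cite[II.4.14]{BH}. It accumulates at both ends of the axis, so it contains the axis. Thus $\tK\supset K'$.

Let $b=-d_{\partial Q}$ on $Q$, viewed as a function on $K$. On $Q\setminus Q'$ it is $C^1$, and it is piecewise equal to minus the distance to a geodesic, or to $d_p-2$ with $d_p\geq1$. So $X=\nabla b$ is a unit field with ${\rm div}X\leq\Lambda$ on $K\setminus K'$, for some $\Lambda$. It is locally Lipschitz on $\overline{K\setminus K'}\setminus\gamma$, and it equals the outer normal on $\partial K\setminus\gamma$. Integrating ${\rm div}X$ over $K\setminus\tK$, with a thin tube around $\gamma$ removed and then shrunk to $\gamma$, gives \eqref{eq:qm}.
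\end{proof}

\noindent{\bf Proof of Theorem \ref{th:intro}:} A solution $K$ of \eqref{eq:pb} is a local quasi-minimizer, by \eqref{eq:hypR} with $D''=K$ and a small ball $D'\subset\Int(K)$. So (i) follows from Corollary \ref{cor:main}, and (ii) from Theorem \ref{th:crease} and Proposition \ref{prop:ex}. Item (iii) follows from Theorem \ref{th:vol} and Proposition \ref{prop:pde}, since by monotonicity the arguments of $F$ stay in a compact set when $D'\subset K\subset D''$. \qed

\begin{remark}
Theorem \ref{th:crease} describes only the crease points. The example of convex cores suggests that for $N=3$ the whole of $\Sigma$ is a union of complete geodesics. We have not proved this.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:balls}}

We may assume $\bar r>0$. The constants $C$ do not depend on $\delta_1$, which we reduce finitely many times.

\medskip
\noindent{\bf The midpoint map:} Write $y_\pm=\exp_{y_0}(\pm a)$ with $|a|=s/2$. Let $\Pi_a$ be parallel transport along $t\mapsto\exp_{y_0}(ta)$, $0\leq t\leq1$. For small $a,w,z\in T_{y_0}M$ set
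\[X(a,w)=\exp_{\exp_{y_0}a}(\Pi_aw),\qquad\Phi(a,w,z)=\exp_{y_0}^{-1}m\big(X(a,w+z),X(-a,w-z)\big).\]
Then $\exp_{y_0}^{-1}\M=\{\Phi(a,w,z),\ |w\pm z|\leq r_\pm\}$. The map $E=\Phi-w$ is smooth, with bounds uniform in $y_0$. It is even in $(a,z)$, and $E(0,w,0)=E(a,0,0)=0$. Hence
\begin{equation}\label{eq:E}
\begin{gathered}
|D_wE|+|D^2_wE|\leq C(s+|z|)^2,\\
|D_zE|+|D_zD_wE|\leq C(s+|z|),\qquad|D^2_zE|\leq C.
\end{gathered}
\end{equation}

\noindent{\bf Boundary points of $\M$:} Let $x=\exp_{y_0}\Phi(a,w,z)\in\partial\M$, where $w_\pm=w\pm z$ satisfy $|w_\pm|\leq r_\pm$. The derivatives of $\Phi$ with respect to $w_\pm$ are $\Phi_\pm=\frac12(\Id+D_wE\pm D_zE)$, and they are invertible. So $|w_\pm|=r_\pm$, since otherwise $x$ would be interior to $\M$. Write $w_\pm=r_\pm v_\pm$ with unit vectors $v_\pm$, taking $v_+=v_-$ if one radius is zero. We claim that
\begin{equation}\label{eq:angle}
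|v_+-v_-|\leq Cs .
\end{equation}
Assume $\xi=v_--v_+\neq0$, and set $\xi'=-\Phi_-^{-1}\Phi_+\xi$. In the variables $(w_+,w_-)$, the vector $(\xi,\xi')$ is tangent to the level set of $\Phi$, and
\[\langle\xi,v_+\rangle=-\tfrac12|\xi|^2,\qquad\langle\xi',v_-\rangle\leq-\tfrac12|\xi|^2+C|D_zE||\xi|.\]
If both products were negative, moving along the level set would give a representation of $x$ with $|w_\pm|<r_\pm$, which is impossible. So $|\xi|\leq C(s+|z|)$. Since $2|z|\leq|r_+-r_-|+\bar r|\xi|\leq s+\delta_1|\xi|$, we obtain \eqref{eq:angle}.

\medskip
\noindent{\bf An almost round subset of $\M$ through $x$:} By \eqref{eq:angle} there are a unit vector $v_0$ and a rotation $O$ with $v_\pm=O^{\pm1}v_0$ and $|O-\Id|\leq Cs$. Then $|O+O^{-1}-2\Id|\leq Cs^2$. Put
\[S=\tfrac12(r_+O+r_-O^{-1}),\qquad S'=\tfrac12(r_+O-r_-O^{-1}),\qquad\ell=|r_+-r_-|+\bar rs .\]
We have $e=\ell s$ and $\ell\leq2s$, together with $|S-\bar r\Id|\leq Ce$ and $|S'|\leq C\ell$.

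Define $\Psi(v)=\Phi(a,Sv,S'v)$ for $|v|\leq4$. Since $S\pm S'=r_\pm O^{\pm1}$, the map $\exp_{y_0}\circ\Psi$ sends the closed unit ball into $\M$, and it sends $v_0$ to $x$. Also $\Psi(0)=0$, and \eqref{eq:E} gives
\[|D\Psi-\bar r\Id|\leq C(e+\bar rs^2+\ell s)\leq Ce,\qquad|D^2\Psi|\leq C(\bar r^2s^2+\bar r\ell s+\ell^2)\leq Ce .\]
Let $\alpha=e/\bar r$, so that $\alpha\leq3s$. The map $\Psi/\bar r$ is $C\alpha$-close to the identity in $C^2$. For small $\delta_1$ it has an inverse on the ball of radius $3$, with the same property. On $B'=B(y_0,3\bar r)$ we may thus define $\phi=\bar r^2|\Psi^{-1}\circ\exp_{y_0}^{-1}|^2$. It satisfies
\[\{\phi\leq\bar r^2\}\subset\M,\qquad\phi(x)=\bar r^2,\qquad|d(x,y_0)-\bar r|\leq Ce,\]
\[|\nabla(\phi-d_{y_0}^2)|\leq Ce,\qquad|\nabla^2(\phi-d^2_{y_0})|\leq C_3\alpha .\]

\noindent{\bf The ball:} Let $\mu=1+(C_3+1)\alpha$, and set
\[y=\exp_x\Big(-\frac{\nabla\phi(x)}{2\mu}\Big),\qquad r_*=d(x,y).\]
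Since $\nabla d_{y_0}^2(x)=-2\exp_x^{-1}y_0$, we have $d(y,y_0)\leq C_1e$ and $|r_*-\bar r|\leq C_1e$ for a suitable $C_1$. For small $\delta_1$ it follows that $y_0\in\oB(y,r_*)\subset B'$.

By the choice of $y$, the function $\phi-\mu d_y^2$ has a critical point at $x$. By \eqref{eq:hess} and the smoothness of $d^2$,
\[\nabla^2(\phi-\mu d_y^2)\leq\big(C_3\alpha+Cd(y,y_0)-(C_3+1)\alpha\big)g\leq\alpha(CC_1\bar r-1)g\leq0\]
on the convex set $B'$. So this function is maximal at $x$. On $\oB(y,r_*)$ we get $\phi\leq\bar r^2+\mu(d_y^2-r_*^2)\leq\bar r^2$, whence $x\in\oB(y,r_*)\subset\M$.

Finally let $x$ be any point of $\M$. Prolong a geodesic from $y_0$ through $x$ to the last point $x'$ of $\M$ that it meets before leaving $U$. Then $x'\in\partial\M$. The ball constructed for $x'$ is convex and contains $y_0$ and $x'$, so it contains $x$. \qed

\begin{thebibliography}{99}
\bibitem{ACH} D. Azagra, A. Cappello, P. Haj\l asz, A geometric approach to second-order differentiability of convex functions, arXiv:2303.06265.
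\bibitem{Bo} A. Borb\'ely, On the smoothness of the convex hull in negatively curved manifolds, \emph{J. Geom.} 54 (1995).
\bibitem{BH} M. Bridson, A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.
\bibitem{Bu} D. Bucur, Regularity of optimal convex shapes, \emph{J. Convex Anal.} 10 (2003).
\bibitem{CLR} G. Carlier, T. Lachand-Robert, Regularity of solutions for some variational problems subject to a convexity constraint, \emph{Comm. Pure Appl. Math.} 54 (2001).
\bibitem{CG} J. Cheeger, D. Gromoll, On the structure of complete manifolds of nonnegative curvature, \emph{Ann. of Math.} 96 (1972).
\bibitem{EM} D. Epstein, A. Marden, Convex hulls in hyperbolic space, a theorem of Sullivan, and measured pleated surfaces, in \emph{Analytical and Geometric Aspects of Hyperbolic Space}, Cambridge Univ. Press, 1987.
\bibitem{GW} R. Greene, H. Wu, $C^\infty$ convex functions and manifolds of positive curvature, \emph{Acta Math.} 137 (1976).
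\bibitem{Ha} J. Hass, Isoperimetric regions in nonpositively curved manifolds, preprint, 2016.
\bibitem{LNP} J. Lamboley, A. Novruzi, M. Pierre, Regularity and singularities of optimal convex shapes in the plane, \emph{Arch. Ration. Mech. Anal.} 205 (2012).
\bibitem{LP} J. Lamboley, R. Prunier, Regularity in shape optimization under convexity constraint, arXiv:2204.09317.
\bibitem{LyP} A. Lytchak, A. Petrunin, About every convex set in any generic Riemannian manifold, arXiv:2103.15189.
\bibitem{MRZ} R. McCann, C. Rankin, K. S. Zhang, $C^{1,1}$ regularity for principal-agent problems, arXiv:2303.04937.
\bibitem{Pr} R. Prunier, Fuglede-type arguments for isoperimetric problems and applications to stability among convex shapes, arXiv:2304.12157.
\bibitem{SZ} E. Stredulinsky, W. Ziemer, Area minimizing sets subject to a volume constraint in a convex set, \emph{J. Geom. Anal.} 7 (1997).
\bibitem{Wa} R. Walter, Some analytical properties of geodesically convex sets, \emph{Abh. Math. Sem. Univ. Hamburg} 45 (1976).
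\bibitem{WZ} L. Wang, B. Zhou, $C^{1,\alpha}$ regularity of variational problems with a convexity constraint, arXiv:2403.04235.
\bibitem{Wh} B. White, Controlling area blow-up in minimal or bounded mean curvature varieties, \emph{J. Differential Geom.} 102 (2016).
\end{thebibliography}

\end{document}
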